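# Robust Evaluation with Non-Robust Improvement: A Dichotomy for Robust Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to train an agent under constraints and model uncertainty is to learn worst-case value functions for the reward and the utilities, and to pass their weighted sum to an ordinary policy improvement step. We ask whether the rest points of this heuristic can be computed efficiently by any algorithm. We answer this for every uncertainty model that is consistent under merging of states, a class that includes all $f$-divergence balls. With one constraint, $\delta$-contamination is the only tractable model: for every other model the problem is PPAD-hard at constant accuracy. For total variation, KL and $\chi^2$ balls we determine the tractable accuracy up to a constant factor. Under $\delta$-contamination, high-accuracy rest points take polynomial time with two constraints and are PPAD-complete with three. In the same model, high-accuracy stationary points of the true Lagrangian are CLS-hard with one constraint.

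## 1 Introduction

In robust constrained reinforcement learning (RL), an agent maximizes its worst-case reward while keeping its worst-case utilities above given thresholds. The simplest approach changes only the critics of a standard Lagrangian method. Each critic estimates a worst-case value, and the actor treats these estimates as ordinary values. Wang, Miao and Zou [1] identify this template in [2, 3] and call it the *heuristic primal-dual* (HPD) method.

Each critic has its own worst-case transition kernel, so HPD does not follow the gradient of the Lagrangian. For this reason [1] replaces it with a robust primal-dual (RPD) method that uses the true gradient. Under a smoothness assumption, RPD reaches an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations. Yet in the experiments of [1], which all use $\delta$-contamination, HPD also finds feasible policies.

Does HPD merely lack an analysis, or is its target out of reach? Step sizes, averaging and vanishing regularization change the trajectory but not the points at which the method can stop. We therefore study the complexity of these *rest points*. To our knowledge this question has not been considered before. Our contributions are as follows.

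- We prove a dichotomy for one constraint. Under $\delta$-contamination, an $\epsilon$-rest point takes time polynomial in the input size and $\log(1/\epsilon)$. Under every other uncertainty model, and for every discount factor, the problem is PPAD-hard for a constant $\epsilon$ (Theorems 1 and 2).

- We make the dichotomy quantitative through a number $\eta$ that measures the distance of a model from contamination. Accuracy $O(\eta)$ is always tractable. For the standard models, a small constant multiple of $\eta$ is PPAD-hard.

- We show that the number of constraints has a sharp threshold under $\delta$-contamination. Two constraints can be handled in polynomial time, and three are PPAD-complete (Theorems 2 and 3).

- We show that under $\delta$-contamination the comparison with RPD reverses at high accuracy. With one constraint, the target of HPD is computable in polynomial time, while that of RPD is CLS-hard (Theorem 4).

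The closest earlier results fall into three groups.

**Robust constrained RL.** Mankowitz et al. [3] prove that the evaluation step converges for a fixed policy. Zhang et al. [4] show that no contraction that is linear in the policy has the robust Lagrangian as its fixed point. They also solve the contamination case when a fail state is the worst state for all objectives. Their negative result excludes one class of operators, whereas ours applies to all efficient algorithms and classifies the uncertainty models. Our positive result needs no fail state.

Strong duality can fail [5], Markov policies can be suboptimal [6], and global optimization is NP-hard [7]. These results do not settle our question, because rest points always exist and need not be optimal. True subgradient methods, in contrast to HPD, reach near-stationary points in polynomially many steps in $1/\epsilon$ even without smoothness [7, 8].

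**Equilibria in Markov models.** A rest point can be read as an equilibrium of a time-inconsistent agent, a notion studied for non-exponential discounting in [9]. Stationary equilibria of general-sum turn-based games are PPAD-hard [10, 11]. We borrow from those works the idea of simulating a gate by a state. Here, however, all states maximize the same function, and the conflict must come from the uncertainty set.

**Total search problems.** We reduce from problems shown hard in [12–15]. Using adversaries to tie copies of a variable together in a CLS-hardness proof follows [16].

## 2 Preliminaries

**Robust constrained MDP.** Fix a rational discount factor $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. An instance consists of the following rational data:

- a finite state space $\mathcal S$, with at most $|\mathcal A|$ actions per state;
- a nominal kernel $p_s^a\in\Delta_{\mathcal S}$ and an initial distribution $\rho$;
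- a reward $c_0$ and utilities $c_1,\dots,c_m$, all with values in $[0,1]$;
- thresholds $b_1,\dots,b_m$ and a cap $\Lambda>0$ on the multipliers.

Each pair $(s,a)$ has an uncertainty set $\mathcal U(p_s^a)$. Write $\sigma_{\mathcal P}(V)=\min_{q\in\mathcal P}q^\top V$. The robust values of a stationary policy $\pi$ are the unique solution [17] of
$$Q_i^\pi(s,a)=c_i(s,a)+\gamma\,\sigma_{\mathcal U(p_s^a)}(V_i^\pi),\qquad V_i^\pi(s)=\sum_a\pi(a|s)Q_i^\pi(s,a).$$
The goal is to maximize $V_0^\pi(\rho)$ subject to $V_i^\pi(\rho)\ge b_i$ for $1\le i\le m$. Slater's condition holds with margin $\zeta>0$ if some policy meets all constraints with slack $\zeta$.

For $\lambda\in[0,\Lambda]^m$ we put $\lambda_0=1$ and $Q_\lambda^\pi=\sum_{i=0}^m\lambda_iQ_i^\pi$. The subscript $\lambda$ has the same meaning for other value functions.

**Uncertainty models.** Let $f_\#p$ denote the image of a distribution $p$ under a map $f$.

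**Definition 1.** An *uncertainty model* $\mathcal U$ assigns to every finite set $\mathcal S$ and rational $p\in\Delta_{\mathcal S}$ a nonempty compact convex set $\mathcal U(p)\subseteq\Delta_{\mathcal S}$. For every map $f:\mathcal S\to\mathcal S'$ we require $f_\#\mathcal U(p)\subseteq\mathcal U(f_\#p)$, with equality when $f$ is onto.

The $\delta$-contamination sets $\mathcal C_\delta(p)=\{(1-\delta)p+\delta q:q\in\Delta_{\mathcal S}\}$ form a model. So do the balls of fixed radius in any $f$-divergence. For these, the inclusion is the data processing inequality. Equality follows by splitting the mass of each merged state in proportion to $p$, and arbitrarily where $p$ vanishes. Like $\gamma$, the model is fixed and is not part of the input.

**Search problems.** PPAD and CLS are classes of search problems that always have solutions. Neither is believed to be solvable in polynomial time. We use three known results.

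*Fact 1 (Pure-Circuit [12]).* The input is a set of nodes, each of which is an output of exactly one gate. It is PPAD-hard to assign values in $\{0,1,*\}$ to the nodes so that every gate is satisfied, where:

- NOR$(u,v\to w)$ requires $w=1$ if $u=v=0$, and $w=0$ if $u=1$ or $v=1$.
- PURIFY$(u\to v_1,v_2)$ requires that at least one $v_j$ lies in $\{0,1\}$, and that $v_1=v_2=u$ if $u\in\{0,1\}$.

*Fact 2 ([13, 14]).* A *linear circuit* uses rational constants, $+$, $-$, $\max$, $\min$ and multiplication by rational constants. Given a linear circuit $\Phi:[0,1]^2\to[0,1]^2$ and $\epsilon'>0$ in binary, it is PPAD-hard to find $x$ with $\|\Phi(x)-x\|_\infty\le\epsilon'$.

*Fact 3 ([15]).* Given a quadratic polynomial $f$ and $\epsilon'>0$ in binary, it is CLS-hard to find $y\in[0,1]^n$ such that $\partial_jf(y)\le\epsilon'$ whenever $y_j<1$, and $\partial_jf(y)\ge-\epsilon'$ whenever $y_j>0$.

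## 3 The Heuristic Primal-Dual Method

Under direct parameterization, HPD takes the following form. The weight $w_t(s)\ge\rho(s)$ is the expected discounted number of visits to $s$ under $\pi_t$ and the nominal kernel.

> **Algorithm 1: Heuristic Primal-Dual (HPD)**
>
> **Input:** $T$, step sizes $\alpha_t,\alpha_t'\in(0,1]$, initial $\pi_0,\lambda^0$.
>
> **for** $t=0,\dots,T-1$ **do**
>
> 1. $\lambda_i^{t+1}\leftarrow\mathrm{Proj}_{[0,\Lambda]}\big(\lambda_i^t-\alpha_t'(V_i^{\pi_t}(\rho)-b_i)\big)$ for $1\le i\le m$.
> 2. $\pi_{t+1}(\cdot|s)\leftarrow\mathrm{Proj}_{\Delta}\big(\pi_t(\cdot|s)+\alpha_tw_t(s)Q^{\pi_t}_{\lambda^{t+1}}(s,\cdot)\big)$ for all $s$.
>
> **Output:** $\pi_T$.

The true gradient weights each $Q_i^\pi$ by the visits under its own worst-case kernel. HPD uses one weight for all $i$. As long as that weight is positive, it has no effect on where the method stops.

**Definition 2.** A pair $(\pi,\lambda)$ is an *$\epsilon$-rest point* if
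$$\max_aQ_\lambda^\pi(s,a)-\sum_a\pi(a|s)Q_\lambda^\pi(s,a)\le\epsilon\quad\text{for all }s,\tag{1}$$
$$\big|\lambda_i-\mathrm{Proj}_{[0,\Lambda]}\big(\lambda_i-(V_i^\pi(\rho)-b_i)\big)\big|\le\epsilon\quad\text{for }1\le i\le m.\tag{2}$$

Convergence in [1] is measured by the gradient mapping, which is the update computed at $(\pi,\lambda)$ divided by the step sizes. The next proposition connects the two notions. It also shows that with one constraint, rest points are feasible.

**Proposition 1.**

(a) Every instance has a $0$-rest point.

(b) If the gradient mapping of HPD at $(\pi,\lambda)$ has norm at most $\epsilon$, then $(\pi,\lambda)$ is a $C\epsilon$-rest point, where $C=\sqrt2/\min_s\rho(s)+\sqrt{|\mathcal A|}(1+m\Lambda)H$.

(c) Let $m=1$ and $\epsilon<1$. If Slater's condition holds with margin $\zeta$ and $\Lambda\ge1+2H^2/\zeta$, then every $\epsilon$-rest point has $V_1^\pi(\rho)\ge b_1-\epsilon$.

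We classify models by their behavior on two states. For rational $\theta\in[0,1]$, let $\psi(\theta)=\min\{q(1):q\in\mathcal U(\theta,1-\theta)\}$. Define
$$\delta=1-\psi(1),\qquad\nu=1-\delta,\qquad\eta=\sup_\theta\big(\nu\theta-\psi(\theta)\big)\ge0.$$
Thus $\delta$ is the mass that nature can move off the nominal support. We call $\eta$ the *defect* of the model.

**Lemma 1.** For every $p$, we have $\mathcal C_\delta(p)\subseteq\mathcal U(p)$. For all $q\in\mathcal U(p)$, $B\subseteq\mathcal S$ and $V\in\mathbb R^{\mathcal S}$,
$$-\eta\le q(B)-\nu p(B)\le\delta+\eta,\qquad0\le\sigma_{\mathcal C_\delta(p)}(V)-\sigma_{\mathcal U(p)}(V)\le\eta(\max V-\min V).$$
In particular, $\eta=0$ if and only if $\mathcal U$ is the $\delta$-contamination model.

Our main result is that any positive defect makes rest points intractable.

**Theorem 1.** Let $\mathcal U$ be an uncertainty model with $\eta>0$, and let $m=1$.

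(a) For every $\Lambda\ge2$, finding an $\epsilon$-rest point is PPAD-hard for
$$\epsilon=10^{-7}\,\frac{\gamma\eta^3}{(\eta+\delta)^2}.$$
This holds with at most three actions per state, at most two nominal successors per action, Slater margin $3/8$, and $\min_s\rho(s)\ge1/(16|\mathcal S|)$.

(b) A $5(1+\Lambda)H^2\eta$-rest point can be found in polynomial time.

The reduction rests on one observation. Suppose a state chooses between a unit of reward and a unit of utility. At $\lambda=1$ this choice has no effect on the Lagrangian value of that state. Nature, however, minimizes the two values separately, so the choice can affect the Lagrangian value of a predecessor. Under contamination this effect is the same for all actions. Under any other model it is not, and states can use it to signal to each other.

**Corollary 1.** Let $\eta>0$. Unless PPAD is solvable in polynomial time, no algorithm drives the gradient mapping of HPD below $\epsilon$ in time polynomial in the input size and $1/\epsilon$.

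This follows from Theorem 1(a) and Proposition 1(b).

## 4 $\delta$-Contamination Uncertainty Set

Now let $\mathcal U=\mathcal C_\delta$ with $\delta$ rational. Put $\beta=\gamma(1-\delta)$ and $\kappa=\gamma\delta/(1-\gamma)$. Let $U_i^\pi$ be the ordinary value of $c_i$ under the nominal kernel with discount factor $\beta$. The following identity is essentially known; compare [4, 18].

**Lemma 2.** For every $\pi$ and $i$,
$$V_i^\pi=U_i^\pi+\kappa\min_sU_i^\pi(s),\qquad Q_i^\pi(s,a)-V_i^\pi(s)=c_i(s,a)+\beta(p_s^a)^\top U_i^\pi-U_i^\pi(s).$$

The policy step of HPD therefore sees the advantages of an ordinary MDP. Robustness enters only through the multipliers, each of which watches its own worst state.

**Theorem 2.** For $m\le2$, an $\epsilon$-rest point can be found in time polynomial in the input size and $\log(1/\epsilon)$. For each fixed $m$, one can be found in time polynomial in the input size, $\Lambda$ and $1/\epsilon$.

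Because the multipliers watch different states, they act as players in a game. Three players suffice to encode any planar fixed point problem.

**Theorem 3.** Let $0<\delta<1$, $m=3$ and $\Lambda\ge2$. Finding an $\epsilon$-rest point, with $\epsilon$ in binary, is PPAD-complete. Hardness holds even when Slater's condition is satisfied.

A rest point need not be optimal, but under contamination its loss can be bounded.

**Proposition 2.** Let $(\pi,\lambda)$ be a $0$-rest point with $\lambda_i<\Lambda$ for $1\le i\le m$. Then $\pi$ is feasible, and every feasible stationary policy $\pi'$ satisfies
$$V_0^{\pi'}(\rho)-V_0^\pi(\rho)\le\kappa\Big(\min_sU_\lambda^\pi(s)-\sum_{i=0}^m\lambda_i\min_sU_i^\pi(s)\Big).$$

The bound is zero when the objectives share a worst state, as under the fail-state assumption of [4].

We finally consider the true gradient. Let $m=1$, and let $P^\pi$ be the nominal transition matrix of $\pi$.

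**Definition 3.** A tuple $(\pi,\lambda,q_0,q_1)$ with $q_0,q_1\in\Delta_{\mathcal S}$ is *$\epsilon$-stationary* if $q_i^\top U_i^\pi\le\min_sU_i^\pi(s)+\epsilon$ for $i=0,1$, condition (2) holds, and condition (1) holds with $Q_\lambda^\pi(s,a)$ replaced by
$$w_0(s)Q_0^\pi(s,a)+\lambda w_1(s)Q_1^\pi(s,a),\qquad w_i^\top=(\rho+\kappa q_i)^\top(I-\beta P^\pi)^{-1}.$$

By Lemma 2 and the policy gradient theorem, this expression gives the directional derivatives in $\pi$ of
$$(\rho+\kappa q_0)^\top U_0^\pi+\lambda(\rho+\kappa q_1)^\top U_1^\pi,\tag{3}$$
with $q_0,q_1$ held fixed. The log-sum-exp smoothing of [1] corresponds to taking $q_i$ to be the softmin distribution of $U_i^\pi$. This choice meets the condition on $q_i$ once the temperature is at most $\epsilon/\log|\mathcal S|$. Definition 3 therefore covers the points that RPD seeks.

**Theorem 4.** Let $0<\delta<1$, $m=1$ and $\Lambda\ge2$. Finding an $\epsilon$-stationary tuple, with $\epsilon$ in binary, is CLS-hard.

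So unless CLS is solvable in polynomial time, no variant of RPD can match the logarithmic dependence on $1/\epsilon$ in Theorem 2.

## 5 Examples

The table gives $\delta$ and $\eta$ for common models of radius $R\in(0,1)$.

| Model | $\psi(\theta)$ | $\delta$ | $\eta$ |
|---|---|---|---|
| Contamination | $(1-R)\theta$ | $R$ | $0$ |
| Contamination within the support of $p$ | $(1-R)\theta$ for $\theta<1$ | $0$ | $R$ |
| Total variation | $(\theta-R)_+$ | $R$ | $R(1-R)$ |
| $q\le p/(1-R)$ (CVaR) | $(\theta-R)_+/(1-R)$ | $0$ | $R$ |
| $\chi^2$ | $\big(\theta-\sqrt{R\theta(1-\theta)}\big)_+$ | $0$ | $\sqrt R/2$ |
| KL | implicit | $0$ | between $\sqrt R/2$ and $\sqrt{R/2}$ |

The last row uses $\mathrm{KL}\le\chi^2$ and Pinsker's inequality.

Fix $\gamma$ and $\Lambda\ge2$. The two parts of Theorem 1 match up to a constant factor whenever $\delta=O(\eta)$. As $R\to0$, the best accuracy achievable in polynomial time is therefore $\Theta(R)$ for total variation and $\Theta(\sqrt R)$ for KL and $\chi^2$, unless PPAD is solvable in polynomial time. The second row shows that merely confining the contamination to the nominal support makes the problem hard.

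## 6 Conclusion

With one constraint, robust evaluation with non-robust improvement has a tractable target exactly under $\delta$-contamination. This supports the concern raised in [1] for every model except the one used in its experiments. In that model the target is tractable at high accuracy for up to two constraints, while the target of the true gradient is CLS-hard with one.

**Limitations.** The hardness results concern worst-case instances and stationary policies. Theorem 2 uses bisection and does not assert that the iterates of Algorithm 1 converge. The accuracies in Theorem 1 do not match when $\delta\gg\eta$. Definition 1 excludes Wasserstein balls with a general ground metric.

# Appendix

## A Proof of Proposition 1

(a) Perform both updates of Algorithm 1 simultaneously, with unit weights and unit step sizes. This is a continuous self-map of a compact convex set, so it has a fixed point by Brouwer's theorem. Its fixed points are exactly the $0$-rest points.

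(b) Fix $s$ and write $\pi$ for $\pi(\cdot|s)$. Let $g=w(s)Q_\lambda^\pi(s,\cdot)$, $\pi^+=\mathrm{Proj}_\Delta(\pi+\alpha g)$ and $G=(\pi^+-\pi)/\alpha$. For every distribution $\pi'$, the projection inequality gives $\langle g-G,\pi'-\pi^+\rangle\le0$. Hence
$$\langle g,\pi'-\pi\rangle\le\sqrt2\|G\|+\alpha\|g\|\|G\|.$$
Dividing by $w(s)$ gives (1). Condition (2) follows because $|\lambda_i-\mathrm{Proj}(\lambda_i-\alpha'x)|/\alpha'$ is nonincreasing in $\alpha'$.

(c) Suppose $V_1^\pi(\rho)<b_1-\epsilon$. Then (2) forces $\lambda\ge\Lambda-\epsilon\ge2H^2/\zeta$. By (1), for all $s$ and $a$,
$$Q_1^\pi(s,a)-V_1^\pi(s)\le(H+\epsilon)/\lambda\le\zeta/H.$$
So the robust Bellman operator of any policy $\pi'$ maps $V_1^\pi$ to at most $V_1^\pi+\zeta/H$. Iterating it gives $V_1^{\pi'}\le V_1^\pi+\zeta$. Taking $\pi'$ to be the Slater policy gives $V_1^\pi(\rho)\ge b_1$, a contradiction. ∎

## B Proof of Lemma 1

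Let $B$ be a nonempty proper subset of $\mathcal S$. Merging $B$ into one state and its complement into another shows that
$$\min_{q\in\mathcal U(p)}q(B)=\psi(p(B)).\tag{4}$$

Let $n$ be a common denominator of $p$. On $\{1,\dots,n,\star\}$, let $u$ be uniform on the first $n$ points. By (4), some element of $\mathcal U(u)$ gives these points total mass $\nu$. Averaging it over their permutations shows that $\nu u+\delta\mathbf 1_\star\in\mathcal U(u)$.

Now map $np(s')$ of the $n$ points to each state $s'$, and map $\star$ to an arbitrary state $s$. This gives $\nu p+\delta\mathbf 1_s\in\mathcal U(p)$. By convexity, $\mathcal C_\delta(p)\subseteq\mathcal U(p)$.

Equation (4) gives $q(B)\ge\nu p(B)-\eta$, which also holds for $B=\emptyset$ and $B=\mathcal S$. Passing to the complement gives the upper bound on $q(B)$. Finally,
$$q^\top V=\min V+\int_{\min V}^{\max V}q(V>t)\,dt\ \ge\ \nu p^\top V+\delta\min V-\eta(\max V-\min V).$$
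The first two terms on the right sum to $\sigma_{\mathcal C_\delta(p)}(V)$.

If $\eta=0$, the two sets have the same support function and so are equal. Conversely, $\mathcal C_\delta$ has $\psi(\theta)=\nu\theta$. ∎

## C Proof of Theorem 1

We prove (a) by a reduction from Fact 1.

**The nonlinear term.** Let $D=\eta+\delta$. Choose a rational $\theta\in(0,1)$ with $\nu\theta-\psi(\theta)\ge\eta/2$. For $x,y\ge0$, define
$$\varphi(x,y)=\sigma_{\mathcal U(1-\theta,\theta,0)}(x,y,0),\qquad N(x,y)=\nu\big((1-\theta)x+\theta y\big)-\varphi(x,y).$$
By Lemma 1, $0\le N(x,y)\le\eta\max(x,y)$. The same lemma shows that $N$ is a maximum of linear functions with coefficients in $[-D,\eta]$. So $N$ is $D$-Lipschitz in each argument. By (4), $N(x,x)=0$ and $N(0,1)\ge\eta/2$.

Put $M(x,x')=N(x,1)+N(x',0)$. Then
$$M(1,0)=0,\qquad\mu:=M(0,1)\in[\eta/2,\ \min(2\eta,\nu)].\tag{5}$$

**Constants.** Fix a rational $\xi\in[\eta/(550D),\eta/(500D)]$. The accuracy in the theorem then satisfies $\epsilon\le\gamma\xi^2\eta/32$.

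Let $L\ge0$ be the least integer with $(\gamma\nu)^{L+1}\le\xi$, and let $k=\gamma(\gamma\nu)^L$. Then $k\nu\le\xi$ and $k\ge\gamma\xi$. Define $\bar F$ by
$$\bar F=1+k\nu\big((1-\theta)\bar F+\theta\big),$$
so that $\bar F-1\in[k\nu,2k\nu]$. For $j=1,2$, choose a rational $t_j$ with
$$\big|1+t_j-(\bar F-jk\mu/3)\big|\le k\mu/100.$$
Since $\mu\le\nu$, we have $t_j\in[0,2\xi]$. All these constants depend only on $\mathcal U$ and $\gamma$.

**The instance.** Payoffs are written as pairs $(c_0,c_1)$. There are three special states:

- $\bot$ is absorbing and pays $(0,0)$.
- $e$ pays $(1,0)$ and moves to $\bot$.
- $s_0$ has two actions, paying $(1,0)$ and $(0,1)$. Both move to $\bot$.

Every node of the circuit is also a state. Its actions carry a label $0$ or $1$ and are of two kinds:

- *Read $u$* pays $(1,0)$ if its label is $1$, and $(0,1)$ otherwise. It passes through $L$ new states, each with one action and zero payoff. The last transition goes to node $u$ with probability $1-\theta$ and to $e$ with probability $\theta$.
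- *Stop $j$* pays $(1,t_j)$ if its label is $1$, and $(t_j,1)$ otherwise. It moves to $\bot$.

For NOR$(u,v\to w)$, node $w$ has *read $u$* and *read $v$* with label $0$, and *stop $1$* with label $1$. For PURIFY$(u\to v_1,v_2)$, node $v_j$ has *read $u$* with label $1$, and *stop $j$* with label $0$.

Let $\rho$ be $\frac{15}{16}\mathbf 1_{s_0}$ plus $\frac1{16}$ times the uniform distribution, and let $b_1=1/2$.

**Values of an arbitrary policy.** All values are nonnegative. Nature may keep the process at $\bot$, so $V_i(\bot)=0$. By (4) and Lemma 1, a deterministic move to $s$ has worst-case expected value $\nu V_i(s)$.

The last transition of *read $u$* has worst-case expected value $\varphi(V_i(u),V_i(e))$. Merging all states other than $u$ and $e$ shows that it is at least this. Embedding three points as $u,e,\bot$ shows that it is at most this. Hence *read $u$* has continuation value $k\varphi(V_i(u),V_i(e))\le\xi\max(V_i(u),1)$. It follows that all values and action values are at most $2$.

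Let $x_v$ be the probability of the actions with label $1$ at node $v$. Then
$$|V_0(v)-x_v|\le2\xi,\qquad|V_1(v)-(1-x_v)|\le2\xi.\tag{6}$$
Assign to $v$ the value $1$ if $x_v\ge1-\xi$, the value $0$ if $x_v\le\xi$, and $*$ otherwise.

Define the *loss* of an action at a node by $Q_0+Q_1=\bar F-k\cdot\text{loss}$. The loss of *stop $j$* is within $\mu/100$ of $j\mu/3$. By the definitions of $N$ and $\bar F$, the loss of *read $u$* is
$$\ell_u=M(V_0(u),V_1(u))+\nu(1-\theta)\big(\bar F-V_0(u)-V_1(u)\big).$$

The last bracket equals $k$ times the average loss at $u$. The first term lies in $[0,4\eta]$. So the largest absolute loss $E$ satisfies $E\le4\eta+\xi E$, which gives $E\le5\eta$. The second term of $\ell_u$ is therefore at most $5\xi\eta$ in absolute value.

Now use (5), (6) and the bound $6D\xi+5\xi\eta\le11\eta/500<\mu/20$. We obtain
$$u\text{ has value }1\ \Rightarrow\ |\ell_u|\le\mu/20,\qquad u\text{ has value }0\ \Rightarrow\ |\ell_u-\mu|\le\mu/20.\tag{7}$$

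**The multiplier.** Let $y$ be the probability of the action paying $(0,1)$ at $s_0$. Then $|V_1(\rho)-y|\le1/8$. Taking $y=1$ gives Slater margin $3/8$.

From now on, let $(\pi,\lambda)$ be an $\epsilon$-rest point. If $\lambda>1+4\epsilon$, then (1) at $s_0$ gives $y>3/4$. So $V_1(\rho)-b_1>1/8$, which violates (2). If $\lambda<1-4\epsilon$, then $V_1(\rho)-b_1<-1/8$, which violates (2) because $\Lambda\ge2$. Thus $|\lambda-1|\le4\epsilon$.

Call an action *bad* if its loss exceeds that of another action at the same node by at least $\mu/8$. The value of $Q_\lambda$ at a bad action is below the maximum by at least $k\mu/8-8\epsilon\ge\gamma\xi\eta/32$. By (1), the bad actions at a node have total probability at most $\xi$.

**The gates.** Consider a NOR gate. If both inputs are $0$, then both reads are bad by (7), and the output is $1$. If an input is $1$, then *stop $1$* is bad, and the output is $0$.

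Consider a PURIFY gate. If the input is $1$, both stops are bad, and both outputs are $1$. If the input is $0$, both reads are bad, and both outputs are $0$. For an arbitrary input there are two cases. If $\ell_u\le\mu/2$, then *stop $2$* is bad and $v_2$ has value $1$. Otherwise the read at $v_1$ is bad and $v_1$ has value $0$.

All gates are satisfied, which proves (a).

**Proof of (b).** Fix a rational $\delta'\in[0,1]$ with $|\delta'-\delta|\le\eta$. By Lemma 1, the support functions of $\mathcal U(p)$ and $\mathcal C_{\delta'}(p)$ differ by at most $2\eta H$ on $[0,H]^{\mathcal S}$. By contraction, the values and action values of any policy in the two models differ by at most $2\eta H^2$.

Use Theorem 2 to compute an $\eta$-rest point for $\mathcal C_{\delta'}$. Under $\mathcal U$, its residuals in (1) and (2) are at most $\eta+4(1+\Lambda)H^2\eta$. ∎

## D Proof of Lemma 2 and Proposition 2

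**Proof of Lemma 2.** Under contamination,
$$Q_i^\pi(s,a)=c_i(s,a)+\beta(p_s^a)^\top V_i^\pi+\gamma\delta\min V_i^\pi.$$
For a constant $K$, the vector $U_i^\pi+K$ therefore solves the robust Bellman equation exactly when $K=\beta K+\gamma\delta(\min U_i^\pi+K)$. This gives $K=\kappa\min U_i^\pi$. Both identities follow. ∎

**Proof of Proposition 2.** Condition (2) and $\lambda_i<\Lambda$ give $V_i^\pi(\rho)\ge b_i$, with equality if $\lambda_i>0$. So for any feasible $\pi'$,
$$V_0^{\pi'}(\rho)-V_0^\pi(\rho)\le V_\lambda^{\pi'}(\rho)-V_\lambda^\pi(\rho).$$
By (1) and Lemma 2, $U_\lambda^\pi$ solves the nominal Bellman optimality equation. Hence $U_\lambda^{\pi'}\le U_\lambda^\pi$ at every state, and
$$V_\lambda^{\pi'}(\rho)\le U_\lambda^{\pi'}(\rho)+\kappa\min U_\lambda^{\pi'}\le U_\lambda^\pi(\rho)+\kappa\min U_\lambda^\pi.$$
Subtracting $V_\lambda^\pi(\rho)=U_\lambda^\pi(\rho)+\kappa\sum_i\lambda_i\min U_i^\pi$ proves the bound. ∎

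## E Proof of Theorem 2

**Eliminating the policy.** Put $\tau=\epsilon/(4H|\mathcal A|)$ and $\tau'=\epsilon/(4\Lambda)$. Let $\mathcal E^\pi(s)\in[0,H\log|\mathcal A|]$ be the expected $\beta$-discounted sum of the entropies of $\pi$, starting from $s$ under the nominal kernel.

We use a standard fact about entropy regularization [19]. A single policy $\pi_\lambda$ maximizes $U_\lambda^\pi(s)+\tau\mathcal E^\pi(s)$ for all $s$ at once. It is the softmax, at temperature $\tau$, of the fixed point of the soft Bellman operator, which is a $\beta$-contraction.

That fixed point is $H$-Lipschitz in $\lambda$, and robust values are $H^2$-Lipschitz in $\pi$. So the functions
$$g_i(\lambda)=V_i^{\pi_\lambda}(\rho)-b_i+\tau'\lambda_i$$
are $K$-Lipschitz in the $\ell_1$ norm, with $K=2H^3/\tau+\tau'$. Value iteration computes $\pi_\lambda$ and $g_i(\lambda)$ to any given number of bits in polynomial time.

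At every state, $\pi_\lambda$ is within $\tau H\log|\mathcal A|\le\epsilon/4$ of the optimal value of $U_\lambda$. By Lemma 2, it satisfies (1) with residual at most $\epsilon/4$.

Let $e_i(\lambda)=\lambda_i-\mathrm{Proj}_{[0,\Lambda]}(\lambda_i-g_i(\lambda))$. It suffices to find $\lambda$ with $|e_i(\lambda)|\le\epsilon/2$ for all $i$. The residual in (2) is then at most $3\epsilon/4$, which leaves room to round $\pi_\lambda$.

**Fixed $m$.** By Brouwer's theorem, the functions $e_i$ have a common zero. They are $(K+2)$-Lipschitz, so it suffices to search a grid of mesh $\epsilon/(4m(K+2))$.

**One constraint.** We have $e_1(0)\le0\le e_1(\Lambda)$. Bisect, evaluating $e_1$ at each midpoint to within $\epsilon/8$. Stop if the computed value is at most $\epsilon/4$ in absolute value. Otherwise the sign is known, and we keep the half on which the sign changes. By the Lipschitz bound, this ends after polynomially many steps.

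**Two constraints.** Suppose $\lambda$ and $\lambda'$ differ only in the first coordinate. Adding the optimality inequalities for $\pi_\lambda$ and $\pi_{\lambda'}$ gives
$$(\lambda_1-\lambda_1')\big(U_1^{\pi_\lambda}(s)-U_1^{\pi_{\lambda'}}(s)\big)\ge0\quad\text{for every }s.$$
By Lemma 2, $V_1^\pi(\rho)$ is a nondecreasing function of the vector $U_1^\pi$. So $g_1$ increases in $\lambda_1$ at rate at least $\tau'$.

For each $y$, the function $e_1(\cdot,y)$ therefore has a unique zero $f(y)$. If $f(y)>f(y')$, then $g_1(f(y),y)\le0\le g_1(f(y'),y')$. This gives $\tau'(f(y)-f(y'))\le K|y-y'|$, so $f$ is $(K/\tau')$-Lipschitz.

The same monotonicity gives $|x-f(y)|\le|g_1(x,y)|/\tau'$. Hence bisection on the sign of $g_1$ computes $f(y)$ to any given number of bits in polynomial time.

The function $y\mapsto e_2(f(y),y)$ is thus computable to any precision, and its Lipschitz constant has polynomial bit length. It is nonpositive at $0$ and nonnegative at $\Lambda$. An outer bisection, as in the case $m=1$, completes the proof. ∎

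## F Proof of Theorem 3

The map in the proof of Proposition 1(a) is Lipschitz, and it is computable in polynomial time by Lemma 2. Finding a point that such a map almost fixes is in PPAD [20]. By the calculation in Proposition 1(b), this yields an approximate rest point.

For hardness, here and in Appendix G, we allow payoffs in $[-C,C]$ for a constant $C\ge1$. Replacing $c_i$ by $(c_i+C)/(2C)$ and $b_i$ by $(b_i+CH)/(2C)$ restores the range $[0,1]$. This changes the required accuracy by a factor of at most $2C$.

**Three equations.** Take $\Phi$ and $\epsilon'<1$ from Fact 2. Let $\mathrm{cl}$ denote clamping to $[0,1]$, and extend $\Phi$ to $\mathbb R^2$ by clamping its inputs. Let $K\ge1$ be a Lipschitz constant of $\Phi$ with polynomial bit length. Define
$$f_1=\mathrm{cl}(\lambda_3-\lambda_2),\qquad f_2=\Phi_2(\lambda_1,\lambda_3-\lambda_1),\qquad f_3=\Phi_1(\lambda_1,\lambda_2)+\mathrm{cl}(\lambda_2).$$
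Each $f_i$ takes values in $[0,2]$ and does not involve $\lambda_i$.

Let $\xi=\epsilon'/(1+5K)$, and suppose that $|\lambda_i-f_i(\lambda)|\le\xi$ for all $i$. Writing $\Phi_j$ for $\Phi_j(\lambda_1,\lambda_2)$, we obtain in turn
$$|\lambda_2-\mathrm{cl}(\lambda_2)|\le\xi,\qquad|\lambda_3-\lambda_2-\Phi_1|\le2\xi,\qquad|\lambda_1-\Phi_1|\le3\xi,$$
$$|\lambda_3-\lambda_1-\lambda_2|\le5\xi,\qquad|\lambda_2-\Phi_2|\le(1+5K)\xi.$$
So $(\mathrm{cl}(\lambda_1),\mathrm{cl}(\lambda_2))$ solves the problem in Fact 2. It remains to force $|\lambda_i-f_i(\lambda)|\le\xi$.

**Circuits as MDPs.** Call a circuit *convex* if its leaves are affine functions of $\lambda$ and its other gates are sums, positive multiples and maxima. Each $f_i$ equals $f_i^+-f_i^-$, where $f_i^\pm$ are gates of a convex circuit of linear size that does not involve $\lambda_i$. This standard decomposition (see [21]) is built gate by gate. Negation swaps the two parts, and
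$$\max(g^+-g^-,\,h^+-h^-)=\max(g^++h^-,\,h^++g^-)-(g^-+h^-).$$

Take three disjoint such circuits and number all their gates $g_1,\dots,g_n$ in topological order. Let the integer $B\ge4$ bound all their constants in absolute value, and put $\omega_j=(\beta/B)^{j+1}$.

Create an absorbing state $\bot$ and one state for each gate. Unspecified payoffs are zero, and unspecified probability goes to $\bot$.

- A leaf $g_j=a_0+\sum_ia_i\lambda_i$ pays $c_i=\omega_ja_i$ for $0\le i\le3$.
- A sum or positive multiple $g_j=\sum_ka_kg_k$ moves to state $k$ with probability $a_k\omega_j/(\beta\omega_k)\le a_k/B$.
- A maximum gate $g_j$ has one action for each input $k$. That action moves to state $k$ with probability $\omega_j/(\beta\omega_k)$.

By induction, $\max_\pi U_\lambda^\pi(j)=\omega_jg_j(\lambda)$. A nominal trajectory visits at most one leaf, so $|U_i^\pi|\le1/4$ on these states.

**The worst states.** Put $\omega=\frac12(\beta/B)^{n+2}$. For $i=1,2,3$, add a state $s_i$ with two actions:

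- *Up* pays $c_i=-\frac12+\omega$ and leads to the gate $f_i^-$.
- *Down* pays $c_i=-\frac12-\omega$ and leads to the gate $f_i^+$.

In both cases the target gate $j$ is reached with probability $2\omega/(\beta\omega_j)$. Let $\rho=\mathbf 1_\bot$ and $b_i=-\kappa/2$.

Let $y_i=\pi(\text{up}|s_i)$. The utility $c_i$ vanishes on the circuit for $f_i$, so
$$U_i^\pi(s_i)=-\tfrac12+\omega(2y_i-1)<-\tfrac14.$$
All other states have $U_i^\pi\ge-\frac14$. By Lemma 2,
$$V_i^\pi(\rho)-b_i=\kappa\omega(2y_i-1).$$
Choosing *up* at all three states verifies Slater's condition.

Let $(\pi,\lambda)$ be an $\epsilon$-rest point with $\epsilon=\omega\xi\min(1,\kappa)/(5H)$. By (1) and Lemma 2, $U_\lambda^\pi$ is within $H\epsilon$ of optimal at every state. Therefore
$$\big|Q_\lambda^\pi(s_i,\text{up})-Q_\lambda^\pi(s_i,\text{down})-2\omega(\lambda_i-f_i(\lambda))\big|\le H\epsilon.$$

Suppose $\lambda_i>f_i(\lambda)+\xi$. Then *up* is better by at least $\omega\xi$, and (1) gives $y_i\ge4/5$. The residual in (2) is then at least $\min(\xi,3\kappa\omega/5)>\epsilon$, a contradiction. The case $\lambda_i<f_i(\lambda)-\xi$ is symmetric, because $f_i\le\Lambda$. ∎

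## G Proof of Theorem 4

We reduce from Fact 3. After scaling, let $f(y)=y^\top Ay+a^\top y$, where the entries of $A$ and $a$ lie in $[-1,1]$. It suffices, for a given small $\epsilon'$, to find $y\in[0,1]^n$ with
$$(y'-y_j)\,\partial_jf(y)\le\epsilon'\quad\text{for all }j\text{ and }y'\in\{0,1\}.\tag{8}$$
Indeed, rounding every coordinate that is within $\sqrt{\epsilon'}$ of the boundary then gives the condition of Fact 3 with accuracy $(2n+1)\sqrt{\epsilon'}$.

Below, $O(\cdot)$ hides factors that are polynomial in $n$ and otherwise depend only on $\gamma$ and $\delta$. Let $\alpha=1/(2n)$ and $E=16(1+\kappa)$. Let $\omega$ be $\epsilon'$ divided by a sufficiently large polynomial in $n$, and let $\epsilon=\omega^2$.

**The instance.** Unspecified probability goes to an absorbing state with zero payoff. The indices $i,j$ range over $1,\dots,n$.

| State | Actions | Payoff $(c_0,c_1)$ | Nominal transitions |
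|---|---|---|---|
| $Y_j$ | $y\in\{0,1\}$ | $(2y,-y)$ | none |
| $X_i$ | $x\in\{-1,2\}$ | $(-x,x)$ | each $Y_j$ with probability $\omega(xA_{ij}+2)/\beta$ |
| $Z$ | one | $(-10,0)$ | each $X_i$ with probability $\alpha/2$; each $Y_j$ with probability $\alpha(1+\omega(a_j-2n))/4$ |
| $C_i$ | one | $(0,-10)$ | $X_i$ and $Y_i$ with probability $1/2$ each |
| $C_0$ | one | $(0,-10)$ | none |
| $s_0$ | two | $(E,0)$ or $(0,E)$ | none |

Let $\rho=\mathbf 1_{s_0}$ and $b_1=E/2-10\kappa$.

For a policy $\pi$, let $x_i\in[-1,2]$ and $y_j\in[0,1]$ be the mean actions at $X_i$ and $Y_j$. Put
$$B_i=\sum_j(x_iA_{ij}+2)y_j,\qquad h_i=x_i-y_i-\omega B_i,\qquad h_0=0.$$
Then $0\le\omega B_i\le1/4$, and the two nominal values at $X_i$ are $-x_i+2\omega B_i$ and $x_i-\omega B_i$. Substituting gives
$$U_0(Z)=-10+\frac{\beta\alpha}2\Big(\omega(x^\top Ay+a^\top y)-\sum_ih_i\Big),\qquad U_1(C_i)=-10+\frac\beta2h_i\quad(0\le i\le n).$$
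These values are at most $-9$. All other values of $U_0$ and $U_1$ are at least $-2$.

Let $(\pi,\lambda,q_0,q_1)$ be $\epsilon$-stationary, and write $u_i=q_1(C_i)$. The conditions on $q_0$ and $q_1$ give
$$q_0(Z)\ge1-\epsilon,\qquad\sum_{i=0}^nu_i\ge1-\epsilon,\qquad\sum_{i=0}^nu_i\Big(h_i-\min_{0\le l\le n}h_l\Big)=O(\epsilon).\tag{9}$$

**The multiplier.** No nominal transition enters $s_0$, so $w_i(s_0)=1+O(\epsilon)$. Let $t$ be the probability of the action paying $(0,E)$. Then $V_1(\rho)-b_1$ is within $2\kappa$ of $E(t-\frac12)$.

If $\lambda w_1(s_0)-w_0(s_0)>\epsilon$, stationarity at $s_0$ gives $t\ge15/16$. Then $V_1(\rho)-b_1\ge1$ and $\lambda\ge1/2$, which violates (2). If the same difference is below $-\epsilon$, then $V_1(\rho)-b_1\le-1$ and $\lambda\le3/2$, which also violates (2). Thus $\lambda=1+O(\epsilon)$.

Consequently, the gradient of (3) in $(x,y)$ equals $\frac{\kappa\beta}2\nabla\Psi+O(\epsilon)$, where
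$$\Psi(x,y)=\alpha\omega(x^\top Ay+a^\top y)+\sum_{i=1}^n(u_i-\alpha)h_i(x,y).$$
Stationarity at $X_i$ and $Y_j$ now gives, for $x'\in\{-1,2\}$ and $y'\in\{0,1\}$,
$$(x'-x_i)\,\partial_{x_i}\Psi\le O(\omega^2),\qquad(y'-y_j)\,\partial_{y_j}\Psi\le O(\omega^2).\tag{10}$$

**Nature ties $x$ to $y$.** We have
$$\partial_{x_i}\Psi=\alpha\omega(Ay)_i+(u_i-\alpha)\big(1-\omega(Ay)_i\big)=u_i-\alpha+O(\omega).$$

Suppose $x_i>3/2$. Then $h_i\ge1/4$, so $u_i=O(\epsilon)$ by (9). This gives $\partial_{x_i}\Psi=-\alpha+O(\omega)$, which contradicts (10) with $x'=-1$. Hence every $x_i$ is at most $3/2$.

Suppose $x_i<-1/2$. Then $h_i<-1/2$, so $u_0=O(\epsilon)$ by (9). Some $j\ge1$ therefore has $u_j\ge2\alpha-O(\epsilon)$. This gives $\partial_{x_j}\Psi\ge\alpha-O(\omega)$, which contradicts (10) with $x'=2$.

So every $x_i$ lies in $[-1/2,3/2]$, and (10) gives $\partial_{x_i}\Psi=O(\omega^2)$. Equivalently,
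$$u_i-\alpha=-\alpha\omega(Ay)_i+O(\omega^2).\tag{11}$$
In particular, all of $u_0,\dots,u_n$ are at least $\alpha/2$. By (9), every $h_i$ is within $O(\epsilon)$ of $h_0=0$. Thus $x=y+O(\omega)$.

**Recovering the gradient of $f$.** By (11),
$$\begin{aligned}\partial_{y_j}\Psi&=\alpha\omega\big((A^\top x)_j+a_j\big)-(u_j-\alpha)-\omega\sum_i(u_i-\alpha)(x_iA_{ij}+2)\\&=\alpha\omega\big((A^\top y)_j+(Ay)_j+a_j\big)+O(\omega^2)\\&=\alpha\omega\,\partial_jf(y)+O(\omega^2).\end{aligned}$$
Dividing the second inequality of (10) by $\alpha\omega$ gives $(y'-y_j)\,\partial_jf(y)\le O(\omega)\le\epsilon'$. This is (8). ∎
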